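# A Short Proof of the Rates of Convergence for Deconvolution on Spaces of Positive Definite Symmetric Matrices

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kim and Richards bounded the mean integrated squared error of a spectral cut-off estimator for deconvolution on the space of positive definite matrices. Their main theorem gives a polynomial rate when the unknown density lies in a Sobolev ball and the error has a known, orthogonally invariant law whose transform decays at most polynomially. We give a short proof of this theorem. The variance is controlled by applying the Plancherel formula to one bump function of small support, so neither an estimate of the Harish-Chandra $c$-function nor a moment condition is needed. The argument applies to every positive Sobolev index, and it also gives their logarithmic rates for Gaussian and Wishart errors.

**Key words:** Bump function; deconvolution; Helgason-Fourier transform; Plancherel formula; Sobolev spaces; Wishart distribution.

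## 1 Introduction

A diffusion tensor image attaches a positive definite matrix to each voxel of a tissue, and these matrices are measured with noise. This led Kim and Richards [8] to the problem of estimating a density on $\mathcal P_m$, the space of $m\times m$ positive definite matrices, from a sample drawn from its convolution with a known isotropic error law. Their estimator divides the empirical Helgason-Fourier transform by the transform of the error and inverts the quotient over the frequencies below a cut-off $T$. Their main result ([8], Theorem 1) is the rate $n^{-2\sigma/(2\sigma+2\beta+\dim\mathcal P_m)}$ for densities of Sobolev smoothness $\sigma$, when the inverse squared modulus of the error transform is $O(T^\beta)$ below the cut-off.

The bias of this estimator is easy to bound. The difficulty lies in the variance, because the analogues of the complex exponentials on $\mathcal P_m$ are unbounded for $m\ge2$, and the spectral measure is given by the Harish-Chandra $c$-function. The proofs for [8] are deferred to [9], and the argument is presented, for Wishart errors, by Haff, *et al.* [3], section 6. It treats the two obstacles separately:

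- The second moment of the empirical transform is computed, and its integral over the angular variable must be shown to be finite. A moment condition is imposed for this purpose in [8, 9]; the upper bound in [3] is stated without it.
- The spectral measure of the retained frequencies is bounded by means of a growth estimate for the $c$-function (Helgason [4], p. 450), which comes from the Gindikin-Karpelevich product formula.

Asta [1] takes the same two steps for kernel estimators on symmetric spaces of noncompact type. Huckemann, *et al.* [6] obtain a risk bound of the same form on the hyperbolic plane, where the spectral measure is elementary.

In this paper both steps are replaced by one observation. At frequencies below $T$, a point mass and a bump of radius about $T^{-1/2}$ around it have the same transform, up to a factor close to one. The bump has squared $L^2$-norm of order $T^{\dim\mathcal P_m/2}$, wherever it is centered. The Plancherel formula then bounds the variance, and the dimension enters only through the volume of a Euclidean ball.

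Testing a spectral identity on a function of small support is a classical device; it is used for compact locally symmetric spaces by Duistermaat, Kolk and Varadarajan [2]. Bounds on the spectral function of a homogeneous space in terms of volumes of balls are given by Judge and Lyons [7], and Lemma 2 below is a bound of that kind. Our contribution is to verify it by an elementary calculation with minors and to show that it is the only estimate that the variance requires. From harmonic analysis we quote only the Plancherel formula and the eigenvalues of the Laplacian. These already underlie the definitions of the estimator and of the Sobolev class.

In summary, section 2 fixes the notation and states the quoted facts, section 3 describes the estimator and states the results, and section 4 contains the proofs.

## 2 Preliminaries

Let $K=\mathrm O(m)$, let $M\subset K$ be the subgroup of diagonal matrices, and put $d=\dim\mathcal P_m=m(m+1)/2$. We write $g'$ for the transpose of $g$ and $|w|$ for the determinant of $w$. The measure
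$$
d_*w=|w|^{-(m+1)/2}\prod_{i\le j}dw_{ij}
$$
on $\mathcal P_m$ is invariant under $w\mapsto g'wg$, $g\in \mathrm{GL}(m,\mathbb R)$. Densities and the $L^2$-norm $\|\cdot\|$ refer to this measure. A random matrix $Z\in\mathcal P_m$ is *$K$-invariant* if $k'Zk\stackrel{\mathcal L}{=}Z$ for all $k\in K$.

Let $w_j$ be the upper left $j\times j$ block of $w$. For $s\in\mathbb C^m$, the *power function* is
$$
p_s(w)=\prod_{j=1}^m|w_j|^{s_j}.
$$
Let $\rho=(\tfrac12,\dots,\tfrac12,\tfrac14(1-m))$ and $\mathbb C^m(\rho)=\{s:\operatorname{Re}s=-\rho\}$. For $s\in\mathbb C^m(\rho)$ put $z_j=s_j+\dots+s_m$, so that $\operatorname{Re}z_j=(2j-m-1)/4$. The function $p_s$ is an eigenfunction of the nonnegative Laplacian $\Delta$ ([3], equation (3.10)), with eigenvalue
$$
\lambda_s=\sum_{j=1}^m(\operatorname{Im}z_j)^2+\frac{m(m^2-1)}{48}=\sum_{j=1}^m|z_j|^2. \tag{1}
$$
We set
$$
\mathbb C^m(\rho,T)=\{s\in\mathbb C^m(\rho):\lambda_s<T\},\qquad
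\Omega=\mathbb C^m(\rho)\times K/M,\qquad \Omega_T=\mathbb C^m(\rho,T)\times K/M .
$$

The *Helgason-Fourier transform* of $f\in C_c^\infty(\mathcal P_m)$ is
$$
\mathcal Hf(s,k)=\int_{\mathcal P_m}f(w)\,\overline{p_s(k'wk)}\,d_*w,\qquad (s,k)\in\Omega. \tag{2}
$$
Let $\nu$ be the positive measure on $\Omega$ that occurs in the inversion formula for $\mathcal H$; it is written $d\bar k\,d_*s$ in [8]. The *Plancherel formula* (Helgason [5], Chapter III; Terras [11], p. 87 ff.) states that
$$
\|f\|^2=\int_\Omega|\mathcal Hf|^2\,d\nu,\qquad f\in C_c^\infty(\mathcal P_m). \tag{3}
$$
Hence $\mathcal H$ extends to an isometry of $L^2(\mathcal P_m)$ into $L^2(\nu)$. The explicit form of $\nu$ is never used: the proofs apply to any positive measure that satisfies (3).

Under $\mathcal H$, the operator $\Delta^{\sigma/2}$ is multiplication by $\lambda_s^{\sigma/2}$. For $\sigma,Q>0$, the *bounded Sobolev class* $H_\sigma(\mathcal P_m,Q)$ consists of those $f\in L^2(\mathcal P_m)$ for which
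$$
\|\Delta^{\sigma/2}f\|^2=\int_\Omega\lambda_s^\sigma\,|\mathcal Hf|^2\,d\nu<Q. \tag{4}
$$
In [8] the members of this class are also required to be infinitely differentiable, which we do not need.

## 3 Deconvolution density estimation on $\mathcal P_m$

Let $X$ and $\varepsilon$ be independent random matrices in $\mathcal P_m$, where $X$ has the unknown density $f_X$ and $\varepsilon$ has a known $K$-invariant law. We observe independent copies $Y_1,\dots,Y_n$ of
$$
Y=X^{1/2}\varepsilon X^{1/2}. \tag{5}
$$
If $\varepsilon$ has a density $f_\varepsilon$, this says that $Y$ has the density
$$
f_Y(w)=(f_X*f_\varepsilon)(w)=\int_{\mathcal P_m} f_X(x)\,f_\varepsilon(x^{-1/2}wx^{-1/2})\,d_*x,
$$
which is the convolution equation on which the estimator of [8] is built.

*Remark.* In [8] the observation is written as $\varepsilon^{1/2}X\varepsilon^{1/2}$. If $X$ is $K$-invariant, this has the same law as (5), because both matrices are then $K$-invariant and they have the same eigenvalues. For general $X$ the two laws can differ, and it is (5) that gives $f_Y=f_X*f_\varepsilon$. We therefore use (5), as is done in [3], and assume no invariance of $X$.

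The transform of the error and the empirical transform are
$$
\widehat f_\varepsilon(s)=\mathbb E\,\overline{p_s(\varepsilon)},\qquad
\mathcal H_nf_Y(s,k)=\frac1n\sum_{\ell=1}^n\overline{p_s(k'Y_\ell k)} .
$$
We shall see that the expectation exists for every $s\in\mathbb C^m(\rho)$. By $K$-invariance it is the zonal spherical transform used in [8], and it makes sense even if $\varepsilon$ has no density. The estimator of Kim and Richards is
$$
f_X^n(w)=\int_{\Omega_T}\frac{\mathcal H_nf_Y(s,k)}{\widehat f_\varepsilon(s)}\;p_s(k'wk)\,d\nu(s,k). \tag{6}
$$

All the rates follow from one finite-sample inequality.

**Proposition 1.** *Let $\sigma>0$, $T\ge1$ and $f_X\in H_\sigma(\mathcal P_m,Q)$. Suppose that $|\widehat f_\varepsilon(s)|^{-2}\le A<\infty$ for all $s\in\mathbb C^m(\rho,T)$. Then, for every $n\ge 1$,*
$$
\mathbb E\|f_X^n-f_X\|^2\le C_m\,\frac{A\,T^{d/2}}{n}+Q\,T^{-\sigma}, \tag{7}
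$$
*where $C_m$ depends only on $m$.*

We write $a\ll b$ if $a\le Cb$ for some constant $C$ and all large values of $n$ or $T$. In the statements below, $\sigma>0$ is arbitrary and the bounds hold uniformly over all densities $f_X\in H_\sigma(\mathcal P_m,Q)$. They contain the statements with the same numbers in [8], where $\sigma>d/2$ and a moment condition on $Y$ are also assumed.

**Theorem 1.** *Suppose that, for some $\beta\ge0$, $|\widehat f_\varepsilon(s)|^{-2}\ll T^\beta$ uniformly in $s\in\mathbb C^m(\rho,T)$ as $T\to\infty$. Then, with $T=n^{2/(2\sigma+2\beta+d)}$,*
$$
\mathbb E\|f_X^n-f_X\|^2\ll n^{-2\sigma/(2\sigma+2\beta+d)} .
$$

**Corollary 1.** *If $\varepsilon=\mathbf I_m$ almost surely and $T=n^{2/(2\sigma+d)}$, then $\mathbb E\|f_X^n-f_X\|^2\ll n^{-2\sigma/(2\sigma+d)}$.*

Errors whose transforms may decay exponentially are treated by a different choice of $T$.

**Theorem 2.** *Suppose that, for some $\beta,\gamma>0$, $|\widehat f_\varepsilon(s)|^{-2}\ll\exp(T^\beta/\gamma)$ uniformly in $s\in\mathbb C^m(\rho,T)$ as $T\to\infty$. Then, with $T=(\frac12\gamma\log n)^{1/\beta}$,*
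$$
\mathbb E\|f_X^n-f_X\|^2\ll(\log n)^{-\sigma/\beta}.
$$

**Corollary 2.** *If $\varepsilon$ is Gaussian, that is, $\widehat f_\varepsilon(s)=\exp(-\lambda_s/\gamma)$ with $\gamma>0$, and $T=\frac14\gamma\log n$, then $\mathbb E\|f_X^n-f_X\|^2\ll(\log n)^{-\sigma}$.*

**Theorem 3.** *If $\varepsilon$ has the Wishart distribution $W_m(N,\mathbf I_m)$ with $N>m-1$, and $T=(\log n)^2/(64m)$, then $\mathbb E\|f_X^n-f_X\|^2\ll(\log n)^{-2\sigma}$.*

## 4 Proofs

### 4.1 The transform of a point mass

The first lemma is the standard calculation behind the convolution property of $\mathcal H$; compare [3], Proposition 3.1.

**Lemma 1.** *If $Z$ is $K$-invariant then, for all $y\in\mathcal P_m$, $k\in K$ and $s\in\mathbb C^m$,*
$$
p_s(k'y^{1/2}Zy^{1/2}k)\stackrel{\mathcal L}{=}p_s(k'yk)\,p_s(Z).
$$

*Proof.* By the Gram-Schmidt process, $y^{1/2}k=k_1t$ with $k_1\in K$ and $t$ upper triangular. Then $t't=k'yk$. Since $(t'wt)_j=t_j'w_jt_j$, we have $p_s(t'wt)=p_s(t't)\,p_s(w)$ for every $w\in\mathcal P_m$. Take $w=k_1'Zk_1$, which has the same law as $Z$. $\square$

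The second lemma is the key estimate.

**Lemma 2.** *There is a constant $C_m$ such that, for all $T\ge1$ and all $y\in\mathcal P_m$,*
$$
\int_{\Omega_T}|p_s(k'yk)|^2\,d\nu(s,k)\le C_mT^{d/2}.
$$

*Proof.* Put $r=1/(12m^2\sqrt T)$, and let $B_r$ be the Euclidean ball of symmetric matrices $w$ with $\operatorname{tr}(w-\mathbf I_m)^2\le r^2$. If $w\in B_r$, then the eigenvalues of $w$, and hence those of each $w_j$, lie in $[1-r,1+r]$. Thus $B_r\subset\mathcal P_m$ and $\big|\log|w_j|\big|\le2mr$. If $\lambda_s<T$, then (1) gives $|s_j|=|z_j-z_{j+1}|\le2\sqrt T$, where $z_{m+1}=0$. Therefore $\big|\sum_js_j\log|w_j|\big|\le4m^2r\sqrt T=\frac13$, and
$$
|p_s(w)-1|\le e^{1/3}-1<\tfrac12,\qquad w\in B_r,\quad s\in\mathbb C^m(\rho,T). \tag{8}
$$

Let $\chi$ be a smooth function of $\operatorname{tr}(w-\mathbf I_m)^2$ such that $0\le\chi\le1$, $\chi=1$ on $B_{r/2}$, and $\chi=0$ outside $B_r$. Put $V=\int\chi\,d_*w$. On $B_r$ the Lebesgue density of $d_*w$ is at least $(2/3)^d$, so $V\ge\kappa_m(r/3)^d$, where $\kappa_m$ is the Lebesgue volume of $B_1$. The probability density $u=\chi/V$ satisfies $\|u\|^2\le1/V$.

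Let $Z$ have the density $u$. Then $Z$ is $K$-invariant, and $|\mathbb E\,p_s(Z)|\ge\frac12$ on $\mathbb C^m(\rho,T)$ by (8). The matrix $y^{1/2}Zy^{1/2}$ has the density $u_y(w)=u(y^{-1/2}wy^{-1/2})$, and $\|u_y\|=\|u\|$ by the invariance of $d_*w$. By Lemma 1,
$$
|\mathcal Hu_y(s,k)|=|p_s(k'yk)|\,|\mathbb E\,p_s(Z)|\ge\tfrac12|p_s(k'yk)|,\qquad(s,k)\in\Omega_T .
$$
Applying (3) to $u_y$, we obtain
$$
\int_{\Omega_T}|p_s(k'yk)|^2\,d\nu\le4\|u_y\|^2\le\frac4V\le\frac{4(36m^2)^d}{\kappa_m}\,T^{d/2}.\qquad\square
$$

### 4.2 The integrated squared error

We first note that Lemma 2 justifies the integrals that we use.

(a) By Tonelli's theorem, every random matrix $W\in\mathcal P_m$ satisfies
$$
\int_{\Omega_T}\mathbb E|p_s(k'Wk)|^2\,d\nu\le C_mT^{d/2},\qquad T\ge 1. \tag{9}
$$
In particular, $\mathbb E|p_s(k'Wk)|<\infty$ for $\nu$-almost all $(s,k)$. For $W=\varepsilon$ this expectation equals $\mathbb E\,p_{-\rho}(\varepsilon)$ at every $(s,k)$, so $\widehat f_\varepsilon$ is defined on all of $\mathbb C^m(\rho)$.

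(b) By Minkowski's integral inequality, (2) defines a bounded map from $L^1(\mathcal P_m)$ to $L^2(\Omega_T,\nu)$. A function in $L^1\cap L^2$ can be approximated in both norms at once by functions in $C_c^\infty(\mathcal P_m)$, so its $L^2$-transform is given by (2) almost everywhere. In particular, $\mathcal Hf_X(s,k)=\mathbb E\,\overline{p_s(k'Xk)}$ almost everywhere.

(c) Let $F\in L^2(\nu)$ vanish outside $\Omega_T$. By the Cauchy-Schwarz inequality, $g(w)=\int F(s,k)\,p_s(k'wk)\,d\nu$ converges absolutely, with a bound independent of $w$. Fubini's theorem then gives $\int g\,\bar\phi\,d_*w=\int F\,\overline{\mathcal H\phi}\,d\nu$ for all $\phi\in C_c^\infty(\mathcal P_m)$. Thus $g=\mathcal H^*F$, where $\mathcal H^*$ is the adjoint of the isometry $\mathcal H$.

*Proof of Proposition 1.* Let $F_n=\mathcal H_nf_Y/\widehat f_\varepsilon$ on $\Omega_T$ and $F_n=0$ elsewhere. By Lemma 2, $F_n\in L^2(\nu)$, and by (c), $f_X^n=\mathcal H^*F_n$. Since $\mathcal H$ is an isometry, $\mathcal H^*$ is a contraction and $f_X=\mathcal H^*\mathcal Hf_X$. Hence
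$$
\|f_X^n-f_X\|^2\le\int_{\Omega_T}|F_n-\mathcal Hf_X|^2\,d\nu+\int_{\Omega\setminus\Omega_T}|\mathcal Hf_X|^2\,d\nu. \tag{10}
$$
The last integral is at most $QT^{-\sigma}$ by (4), because $\lambda_s\ge T$ outside $\Omega_T$.

Apply Lemma 1 with $Z=\varepsilon$, conditionally on $X$. Together with (a) and (b), it gives
$$
\mathbb E\,\overline{p_s(k'Yk)}=\mathcal Hf_X(s,k)\,\widehat f_\varepsilon(s)
$$
almost everywhere. So at almost every point of $\Omega_T$, $F_n$ is an average of $n$ independent, identically distributed variables with mean $\mathcal Hf_X$, and
$$
\mathbb E|F_n(s,k)-\mathcal Hf_X(s,k)|^2\le\frac An\,\mathbb E|p_s(k'Yk)|^2 .
$$
By (9), the first integral in (10) therefore has expectation at most $C_mAT^{d/2}/n$. This proves (7). $\square$

### 4.3 The rates of convergence

*Proof of Theorem 1 and Corollary 1.* In (7) we may take $A\ll T^\beta$. For the stated choice of $T$,
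$$
n^{-1}T^{\beta+d/2}=T^{-\sigma}=n^{-2\sigma/(2\sigma+2\beta+d)},
$$
which proves the theorem. If $\varepsilon=\mathbf I_m$ then $\widehat f_\varepsilon\equiv1$, and the theorem applies with $\beta=0$. $\square$

*Proof of Theorem 2 and Corollary 2.* For the stated $T$ we may take $A\ll n^{1/2}$. The first term in (7) is then $\ll n^{-1/2}(\log n)^{d/(2\beta)}$, which is dominated by $(\log n)^{-\sigma/\beta}$, the order of the second term. In the Gaussian case $|\widehat f_\varepsilon(s)|^{-2}\le\exp(2T/\gamma)$ on $\mathbb C^m(\rho,T)$, so the theorem applies with $\beta=1$ and with $\gamma/2$ in place of $\gamma$. $\square$

*Proof of Theorem 3.* By Bartlett's decomposition (Muirhead [10], Theorem 3.2.14), $\varepsilon=t't$, where $t$ is upper triangular and the $t_{jj}^2$ are independent chi-squared variables with $N-j+1$ degrees of freedom. Since $p_s(t't)=\prod_j(t_{jj}^2)^{z_j}$,
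$$
\mathbb E\,p_s(\varepsilon)=\prod_{j=1}^m2^{z_j}\,\frac{\Gamma(a+i\operatorname{Im}z_j)}{\Gamma(\frac12(N-j+1))},\qquad a=\frac{2N-m+1}{4}>0 .
$$
The gamma function has no zeros, and $|\Gamma(a+i\tau)|\sim\sqrt{2\pi}\,|\tau|^{a-1/2}e^{-\pi|\tau|/2}$ as $|\tau|\to\infty$. Hence $|\Gamma(a+i\tau)|^{-2}\le Ce^{4|\tau|}$ for all real $\tau$, with $C$ depending only on $a$. The moduli $|2^{z_j}|$ do not depend on $s$, and $\sum_j|\operatorname{Im}z_j|\le\sqrt{m\lambda_s}$ by (1). It follows that $|\widehat f_\varepsilon(s)|^{-2}\ll\exp(4\sqrt{mT})$ on $\mathbb C^m(\rho,T)$. Theorem 2 now applies with $\beta=\frac12$ and $\gamma=1/(4\sqrt m)$. $\square$
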